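# A SHORT ANALYSIS OF A SPECTRAL ALGORITHM FOR IMPROVING GRAPH PARTITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm SpImprove of Mahoney, Orecchia and Vishnoi takes a cut $(T,\bar T)$, minimizes a Rayleigh quotient biased towards that cut, and returns the best sweep cut $(S,\bar S)$ of the solution. Their main theorem bounds the conductance $\phi(S)$ in terms of every cut correlated with the input, and bounds the running time by $\tilde O(m/\phi^2(S))$.

We give a short, self-contained proof. The original argument diagonalizes the biased denominator and conjugates by its inverse square root. We only test the sign of a quadratic form, and our solver needs no spectral information about the denominator except that it lies between $0$ and the identity. The proof also closes two gaps in the original: the running time is independent of the bias, and the stated approximation constant holds for the vector that is actually computed.

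## 1 Introduction

**Graph partitioning and cut improvement.** Finding a cut of minimum conductance is NP-hard. A cut-improvement algorithm has a more modest task: given a starting cut, it must compete with the cuts that resemble it.

**Previous Work.** Andersen and Lang [AL08] gave such an algorithm using maximum flows. Mahoney, Orecchia and Vishnoi [MOV09] gave the spectral algorithm studied here. They reduce their relaxation to an ordinary eigenvector problem, and then quote two results: the sweep-cut form of Cheeger's inequality [Mih89, Chu97] and the convergence of the Power Method.

**This paper.** We keep the relaxation and the rounding rule of [MOV09] and discard the reduction. We prove what we need about sweep cuts and the Power Method, so nothing is assumed beyond the spectral theorem and elementary inequalities.

### 1.1 Our Results

**Preliminaries.** As in [MOV09], $G=(V,E)$ is connected, undirected and unweighted, with $n$ vertices, $m$ edges and degrees $d_i$. Put $\mathrm{vol}(S)=\sum_{i\in S}d_i$ and
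$$\phi(S)=\frac{|E(S,\bar S)|}{\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}}.$$
Running time counts real arithmetic operations and Gaussian samples. "With high probability" means with probability $1-O(m^{-c})$, for any chosen constant $c$.

**Correlation between cuts.** Fix the input cut $(T,\bar T)$. For $x\in\mathbb R^V$, let $\Delta(x)$ be the degree-weighted mean of $x$ on $T$ minus its degree-weighted mean on $\bar T$. The correlation of [MOV09] is
$$K(C,T)=\frac{\mathrm{vol}(T)\mathrm{vol}(\bar T)}{\mathrm{vol}(C)\mathrm{vol}(\bar C)}\,\Delta(1_C)^2 .$$

**Main Theorem.** We prove the following result, stated as Theorem 1.1 in [MOV09].

**Theorem 1.1.** *Let $\beta\in[0,1)$ and $\varepsilon\in(0,1)$. The cut $(S,\bar S)$ returned by SpImprove$(\beta,T)$ satisfies*
$$\phi(S)\le 2\sqrt{\frac{\phi(C)}{1-\beta+\beta\varepsilon}}$$
*for every cut $(C,\bar C)$ with $K(C,T)\ge\varepsilon$. The running time is $\tilde O(m/\phi^2(S))$, with hidden factors independent of $\beta$ and $\varepsilon$.*

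As in [MOV09], the running time refers to an iterative, approximate solution of the relaxation. We prove the inequality for every exact optimizer and also, with high probability and the same constant, for the computed vector.

### 1.2 Overview and Techniques

**A Relaxation.** The program of [MOV09] is
$$\mathrm{PROG}:\quad \min_x\ \frac{\mathcal E(x)}{(1-\beta)\sum_{i<j}d_id_j(x_i-x_j)^2+\beta\,\mathrm{vol}(T)\mathrm{vol}(\bar T)\,\Delta(x)^2},$$
where $\mathcal E(x)=\sum_{ij\in E}(x_i-x_j)^2$.

Throughout, we use the inner product $\langle x,y\rangle=\sum_i d_ix_iy_i$ and its norm. Adding a constant to $x$ does not change the objective, so we work in $X=\{x:\langle x,1\rangle=0\}$. Write the denominator as $2m\,Q(x)$, and set
$$\lambda=\min_{0\ne x\in X}\frac{\mathcal E(x)}{Q(x)},\qquad \rho(x)=\frac{\mathcal E(x)}{\|x\|^2}.$$

**Lemma 1.2.** *For all $x\in X$ we have $0\le Q(x)\le\|x\|^2$. For every cut $(C,\bar C)$,*
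$$\lambda\le \frac{2\phi(C)}{1-\beta+\beta K(C,T)}.$$

**The algorithm.** SpImprove solves PROG and sorts the vertices by their entries in the solution. The proper prefixes of this order define the *sweep cuts*, and the algorithm returns one of least conductance.

The optimizers of PROG are the nonzero vectors at which the nonnegative form $\mathcal E-\lambda Q$ vanishes. We say that a nonzero $x\in X$ *solves PROG to tolerance $\eta$* if
$$\mathcal E(x)-\lambda Q(x)\le\eta\lambda\|x\|^2. \tag{1}$$
(Section 5 treats relative error in the objective, the measure used in [MOV09].)

**Rounding and Approximation.** On a finite graph, Cheeger's inequality holds with a little room to spare, and this room absorbs the tolerance. Put $\eta_0=(8+4\ln m)^{-2}$.

**Lemma 1.3.** *The best sweep cut $S$ of a nonzero $x\in X$ satisfies $(1+\eta_0)\,\phi^2(S)\le2\rho(x)$.*

**Running Time.** The cost of our solver is governed by the ordinary Rayleigh quotient of its output.

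**Lemma 1.4.** *For $\eta\in(0,1]$, a randomized algorithm returns a nonzero $x\in X$ in time $\tilde O(m/(\eta^2\rho(x)))$. With high probability, $x$ solves PROG to tolerance $\eta$.*

**Proof of Main Theorem.** Let $x$ solve PROG to tolerance $\eta_0$, as every exact optimizer does, and let $S$ be its best sweep cut. Since $Q(x)\le\|x\|^2$, inequality (1) gives $\rho(x)\le(1+\eta_0)\lambda$. By Lemmata 1.3 and 1.2,
$$\phi^2(S)\le\frac{2\rho(x)}{1+\eta_0}\le2\lambda\le\frac{4\phi(C)}{1-\beta+\beta\varepsilon}.$$
Lemma 1.4 finds such an $x$ with high probability. It takes time $\tilde O(m/\phi^2(S))$, because $1/\eta_0=O(\log^2m)$ and $\rho(x)\ge\phi^2(S)/2$. The sweep takes time $\tilde O(m)$. ∎

**Rest of the paper.** Section 2 compares this proof with earlier work. Section 3 records two basic facts, and Section 4 proves the three lemmata. Sections 5 and 6 give supplements.

## 2 Comparison with Previous Proofs

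**What is removed.** The proof in [MOV09] uses two auxiliary cut objectives, a semidefinite comparison with a weighted complete graph, and two changes of variables. It also determines the eigenspaces of the denominator matrix $\mathcal M$ and derives a formula for $\mathcal M^{-1/2}$. None of these constructions is needed here.

Related approaches use heavier tools. The later version [MOV12] studies a different, constrained program through semidefinite duality. Koutis, Miller and Peng [KMP14] minimize generalized Rayleigh quotients using fast Laplacian solvers.

**What is repaired.** Section 4.3 of [MOV09] takes the eigenvalues of $\mathcal M^{-1/2}$ to be at most $1$. By Lemma 4.1 of that paper they reach $(1-\beta)^{-1/2}$, so its argument loses a factor $1/(1-\beta)$ in the running time. That paper also derives the constant $2$ for an exact optimizer but computes an approximate one. Lemma 1.4 closes the first gap and Lemma 1.3 the second.

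**What is borrowed.**

- Lemma 1.2, including the reading of $K$ as a squared inner product, is from [MOV09], as is the plan of relaxing and then sweeping.
- Replacing a ratio by a parametrized difference is classical [Din67]. Golub and Ye [GY02] use it to avoid inverses in generalized eigenproblems. Hazan and Koren [HK14] combine a search over objective values with approximate eigenvector computations.
- Fact 3.2 is the usual random-start analysis of the Power Method; see [KW92].
- Lemma 1.3 follows the standard proof of Cheeger's inequality, integrating along edges as in [FT04]. Our change is to lower the exponent $2$ slightly, which yields the factor $1+\eta_0$. Mohar [Moh89] obtained a different gain, of relative order $\phi^2$.

## 3 Preliminaries

### 3.1 Definitions

Let $L=I-D^{-1}A$, where $A$ and $D$ are the adjacency and degree matrices of $G$. This is a self-adjoint operator on $X$, and
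$$0\le\langle x,Lx\rangle=\mathcal E(x)\le2\|x\|^2 .$$
For a cut $(C,\bar C)$, let $u_C=1_C-\frac{\mathrm{vol}(C)}{2m}1$ be the projection of $1_C$ onto $X$. Then $\|u_C\|^2=\mathrm{vol}(C)\mathrm{vol}(\bar C)/(2m)$. Put $s_C=u_C/\|u_C\|$ and define
$$Mx=(1-\beta)x+\beta\langle x,s_T\rangle s_T .$$
Both $L$ and $M$ can be applied to a vector in time $O(m)$.

### 3.2 Basic Facts

**Fact 3.1.** *For $x\in X$,*
$$Q(x)=(1-\beta)\|x\|^2+\beta\langle x,s_T\rangle^2=\langle x,Mx\rangle .$$
*Moreover, $K(C,T)=\langle s_C,s_T\rangle^2$.*

*Proof.* Expanding gives $\sum_{i<j}d_id_j(x_i-x_j)^2=2m\|x\|^2$ and $\langle x,s_T\rangle=\|u_T\|\,\Delta(x)$. Substitute these into the definitions, using $\Delta(1_C)=\Delta(u_C)$. ∎

Let $H\succeq-2I$ be self-adjoint on $X$, let $\tau\in(0,2]$, and fix $p\in(0,1)$. The procedure $\mathrm{Test}(H,\tau)$ draws a fresh standard Gaussian $g\in X$, by projecting a vector of independent $N(0,1/d_i)$ entries. It computes
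$$y=(I+H/2)^t g,\qquad t=\Big\lceil\frac2\tau\ln\frac{2n}{\tau p^3}\Big\rceil,$$
and *succeeds*, returning $y$, if $\langle y,Hy\rangle>0$.

**Fact 3.2.** *If $\langle z,Hz\rangle\ge\tau$ for some unit vector $z\in X$, then $\mathrm{Test}(H,\tau)$ succeeds with probability at least $1-2p$.*

*Proof.* Expand $g$ in an orthonormal eigenbasis of $H$, with eigenvalues $h_j\ge-2$ and $h_1\ge\tau$. Since $(1+\tau/2)^2\ge e^{\tau/2}$,
$$\langle y,Hy\rangle=\sum_jh_j(1+h_j/2)^{2t}g_j^2\ \ge\ \tau e^{\tau t/2}g_1^2-2\|g\|^2 .$$
This is positive when $|g_1|\ge p$ and $\|g\|^2<n/p$. Each condition fails with probability at most $p$, the first because the Gaussian density is below $1/2$ and the second by Markov's inequality. ∎

## 4 Proofs

### 4.1 The Relaxation

*Proof of Lemma 1.2.* Fact 3.1 and Cauchy–Schwarz give $0\le Q(x)\le\|x\|^2$. For the second claim, evaluate the objective at $s_C$. We have $\mathcal E(s_C)=|E(C,\bar C)|/\|u_C\|^2\le2\phi(C)$ and $Q(s_C)=1-\beta+\beta K(C,T)$. ∎

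### 4.2 Rounding and Approximation

*Proof of Lemma 1.3.* Write $\phi=\phi(S)$. Subtract a degree-weighted median from $x$ and rescale. This gives a vector $y$ with the same sweep cuts, such that $\max_i|y_i|=1$ and both $\{y>0\}$ and $\{y<0\}$ have volume at most $m$. As $x\perp1$, the shift cannot decrease the norm, so $\rho(y)\le\rho(x)$.

For a parameter $\kappa\in[0,1/2]$, put $w(r)=|r|^{1-\kappa}$, $a_i=|y_i|$ and $b_i=w(y_i)\ge a_i$. For each edge $ij$, let $I_{ij}$ be the interval between $y_i$ and $y_j$.

The intervals containing a generic level $r$ correspond to the edges of the threshold cut at $r$. There are at least $\phi\,\mathrm{vol}\{y>r\}$ of them if $r>0$, and at least $\phi\,\mathrm{vol}\{y<r\}$ if $r<0$. Integrating against $w$ gives
$$\sum_{ij\in E}\int_{I_{ij}}w\ \ge\ \phi\sum_id_i\frac{|y_i|^{2-\kappa}}{2-\kappa}=\frac{\phi\,\langle a,b\rangle}{2-\kappa}. \tag{2}$$

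Let $\ell=|y_i-y_j|$, and average the inequality $4\phi\ell w\le2\ell^2+2\phi^2w^2$ over $I_{ij}$. Since $w^2$ is convex, its average is at most $(b_i^2+b_j^2)/2$. Hence
$$4\phi\int_{I_{ij}}w\le2(y_i-y_j)^2+\phi^2(b_i^2+b_j^2),$$
which also holds when $\ell=0$. Sum over the edges, and use (2), $4/(2-\kappa)\ge2+\kappa$ and $b\ge a$:
$$\frac{2\mathcal E(y)}{\phi^2}\ \ge\ (2+\kappa)\langle a,b\rangle-\|b\|^2\ \ge\ (1+\kappa)\|a\|^2-\|b-a\|^2. \tag{3}$$

At $\kappa=0$ this is Cheeger's inequality. For small $\kappa>0$ the gain is linear in $\kappa$, and we check that the loss is quadratic. Let $\Lambda=2+\ln m$ and $\kappa=1/(8\Lambda^2)$. The weighted AM–GM inequality gives $a_i^{1-\kappa}(1/m)^\kappa\le a_i+\kappa/m$, so
$$0\le b_i-a_i\le(m^\kappa-1)a_i+\kappa m^{\kappa}/m .$$
The constant vector with entries $1/m$ has norm $\sqrt{2/m}\le 2\|a\|$. Therefore
$$\frac{\|b-a\|}{\|a\|}\le m^\kappa(1+2\kappa)-1\le e^{\kappa\Lambda}-1\le2\kappa\Lambda .$$
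Dividing (3) by $\|a\|^2=\|y\|^2$ gives $2\rho(y)/\phi^2\ge1+\kappa-4\kappa^2\Lambda^2=1+\eta_0$. ∎

### 4.3 Solving the Spectral Relaxation

We lower a threshold $\mu$ until a test fails.

> 1. Set $x=s_T$ and $\mu=2$.
> 2. Put $\nu=\mu/(1+\eta/2)$ and $H=\nu(M+\eta I)-L$. Run $\mathrm{Test}(H,\eta\nu/2)$.
> 3. If the test returns a vector $y$, set $(x,\mu)=(y,\nu)$ and go to Step 2. Otherwise output $x$.
>
> **Figure 1:** Solving PROG to tolerance $\eta$

*Proof of Lemma 1.4.* Each $H$ satisfies $H\succeq-L\succeq-2I$. The inequality
$$\mathcal E(x)<\mu\big(Q(x)+\eta\|x\|^2\big) \tag{4}$$
holds initially, and every successful test preserves it.

*Time.* By (4), $\rho(x)<2\mu$. Every cut has conductance at least $1/m$, so Lemma 1.3 gives $\rho(x)\ge1/(2m^2)$. Hence there are always $O(\eta^{-1}\log m)$ tests. In terms of the final pair $(x,\mu)$, each costs $\tilde O(m/(\eta\mu))$. The total is $\tilde O(m/(\eta^2\rho(x)))$.

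*Accuracy.* Let $x^*$ be a unit optimizer. As long as $\mu\ge\lambda$, the bounds $0\le Q(x^*)\le1$ give
$$\langle x^*,Hx^*\rangle=\eta\nu-(\lambda-\nu)Q(x^*)\ \ge\ \eta\nu-(\mu-\nu)=\eta\nu/2 .$$
Apply Fact 3.2 with $p=\eta m^{-c-1}$ and take a union bound over the tests. With high probability the algorithm stops only after $\mu<\lambda$, and then (4) implies (1). ∎

This completes the proof of Theorem 1.1.

## 5 Relative Error in the Limit $\beta\to1$

Since $Q(x)\ge(1-\beta)\|x\|^2$, a vector satisfying (1) has objective value within a factor $1+\eta/(1-\beta)$ of the optimum. One may ask for a small relative error however close $\beta$ is to $1$. The same test provides it within the same time bound.

**Theorem 5.1.** *Let $\eta\in(0,\eta_0]$. With high probability, one can find a nonzero $x\in X$ with $\mathcal E(x)\le(1+\eta)\lambda Q(x)$ in time $\tilde O(m/(\eta^4\phi^2(S)))$, uniformly in $\beta$. Here $S$ is the best sweep cut of $x$, and it satisfies the inequality of Theorem 1.1.*

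*Proof.* Let $\delta=\eta/10$ and let $\gamma$ be the minimum of $\rho$ on $X$. Then $1/(2m^2)\le\gamma\le\lambda\le2$. With high probability every test below that meets the hypothesis of Fact 3.2 succeeds; assume this.

Run $\mathrm{Test}(2\tau I-L,\tau)$ for $\tau=2,1,1/2,\dots$, and fix $\tau$ at the first failure. Then $\tau<\gamma$, and the preceding test returned a vector $v$ with $\rho(v)<4\tau$.

Next run $\mathrm{Test}(\mu M-L,\delta\tau)$ for $\mu=4(1+\delta)^{-j}$, $j=0,1,\dots$, until the first failure. If $\mu\ge(1+\delta)\lambda$, a unit optimizer $x^*$ satisfies $\mu Q(x^*)-\mathcal E(x^*)\ge\delta\mathcal E(x^*)>\delta\tau$, so the test succeeds. The last success therefore returns $y$ with $\mathcal E(y)<(1+\delta)^2\lambda Q(y)$. The time spent is $\tilde O(m/(\delta^2\tau))$.

Scale $y$ and $v$ so that $\mathcal E(y)=\mathcal E(v)=1$ and $\langle y,v\rangle\ge0$, and output $x=y+\delta v$. Since $\lambda Q(v)\le1$, the triangle inequality gives
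$$\sqrt{\mathcal E(x)}\le1+\delta,\qquad\sqrt{\lambda Q(x)}\ge(1+\delta)^{-1}-\delta\ge1-2\delta .$$
Hence $\mathcal E(x)\le(1+10\delta)\lambda Q(x)$. This implies (1), and with it the inequality of Theorem 1.1.

Finally, $\|x\|^2\ge\delta^2\|v\|^2>\delta^2/(4\tau)$. Thus $\phi^2(S)\le2\rho(x)\le16\tau/\delta^2$, which gives the time bound. ∎

## 6 Extensions

The proofs apply unchanged at $\beta=1$, where $\lambda$ is the minimum over vectors with $Q(x)>0$.

They also apply to weighted graphs. Scale the smallest edge weight to $1$, and read $m$ as $\mathrm{vol}(V)/2$ everywhere except in the cost of a matrix–vector product or a sweep. Only the logarithmic factors in the running time change.

## References

[AL08] R. Andersen and K. J. Lang. An algorithm for improving graph partitions. In *SODA*, pages 651–660, 2008.

[Chu97] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

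[Din67] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[FT04] J. Friedman and J.-P. Tillich. Calculus on graphs. arXiv:cs/0408028, 2004.

[GY02] G. H. Golub and Q. Ye. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. *SIAM J. Sci. Comput.*, 24:312–334, 2002.

[HK14] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. arXiv:1401.6757, 2014.

[KMP14] I. Koutis, G. Miller, and R. Peng. A generalized Cheeger inequality. arXiv:1412.6075, 2014.

[KW92] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.

[Mih89] M. Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In *FOCS*, pages 526–531, 1989.

[Moh89] B. Mohar. Isoperimetric numbers of graphs. *J. Combin. Theory Ser. B*, 47:274–291, 1989.

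[MOV09] M. W. Mahoney, L. Orecchia, and N. K. Vishnoi. A spectral algorithm for improving graph partitions. Early version of arXiv:0912.0681, December 2009.

[MOV12] M. W. Mahoney, L. Orecchia, and N. K. Vishnoi. A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. *J. Mach. Learn. Res.*, 13:2339–2365, 2012.
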